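# Short Reducts in Linear Time Based on Weighted Demarcation Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reduct of a decision table is an irreducible attribute subset that classifies as well as the whole attribute set. For $N$ objects and $m$ condition attributes, He's algorithm TWI-SQUEEZE finds a reduct in $O(mN\log N)$ time, with no guarantee on its length. The greedy strategy comes within a factor $\ln(N^2/k)+1$ of the shortest length $k$.

This paper gives an algorithm that improves on both. It is deterministic, runs in $O(mN)$ time, and returns a reduct of length at most
$$k\Big(2\ln\frac Nk+O\big(\ln(2+\ln\tfrac Nk)\big)\Big)+O(\log^4N).$$
The last term can be removed by randomization within the same time, or deterministically in $O(mN\log N)$ time. For $k=N^\alpha$, the approximation ratio falls from $(2-\alpha)\ln N$ to $(2-2\alpha+o(1))\ln N$. On some tables the greedy ratio is $\Omega(\log N)$ while the new ratio is $O(\log\log N)$.

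The running time is optimal. Unless P = NP, the leading term of the ratio is also optimal for every fixed $0<\alpha<1$.

## 1. Introduction

Attribute reduction asks which columns of a decision table can be deleted without harming classification (Pawlak, 1991). A user wants the answer quickly, and wants few columns to remain. Since finding a shortest reduct is NP-hard (Skowron & Rauszer, 1992), previous work falls into two families, according to which wish comes first. Throughout, $N$ is the number of objects, $m$ the number of condition attributes, and $k$ the length of a shortest reduct.

The first family aims at speed. Nguyen and Nguyen (1996) avoided the discernibility matrix by sorting, and obtained $O(m^2N\log N)$ time. Xu et al. (2006) used radix sorting to reach $O(mN+m^2N')$, where $N'$ is the number of distinct rows. TWI-SQUEEZE (He, 2004) needs only $O(mN\log N)$ time. It collects a sufficient attribute set in one scan and deletes redundant attributes in a second. The result depends on the attribute order and can be far longer than necessary. He left open how to compute heuristic information at a matching cost while still finding a short reduct.

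The second family aims at length. It treats the pairs of objects with different decisions as elements of a set cover problem and applies the greedy strategy (Johnson, 1974; Moshkov, Piliszczuk & Zielosko, 2008). With $M$ pairs, the ratio is at most $\ln(M/k)+1$ (see Cui, 2007, Lemma 1), and also at most $\ln M-\ln\ln M+O(1)$ (Slavík, 1997). Here $M$ can be of order $N^2$. To our knowledge these are the best previous guarantees for general decision tables in terms of $N$ and $k$. For a graph version of the problem, Dev et al. (2022) give ratio $2\ln N$ and hardness $(1-\epsilon)\ln N$.

More is known when *all* pairs must be discerned. For binary attributes, Berman, DasGupta and Kao (2005) obtain ratio $1+\ln N$, and we claim no improvement of the ratio in that special case. Sampling gives fast algorithms when a fraction of the pairs may remain undiscerned (Motwani & Xu, 2008; Hildebrant et al., 2022).

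In this paper we obtain ratio essentially $2\ln(N/k)$ for all decision tables, in linear time. Removing the logarithm from the time of TWI-SQUEEZE alone needs only radix sorting. The main contribution is the length guarantee, which appears to be new even for polynomial time. It comes from giving a small weight to most pairs, namely those that can later be discerned in large batches.

Section 2 states the main theorem, describes the algorithm and bounds its time. Section 3 bounds the length. Section 4 treats small $k$, gives a bad table for the greedy strategy, and states the lower bounds. Section 5 compares the algorithms and Section 6 concludes. Soundness is proved in Appendix A, and hardness in Appendix B.

## 2. Squeeze a Short Reduct from a Decision Table

Let $KS=(U,C\cup\{d\})$ be a decision table without missing values, with $|U|=N\ge4$ and $|C|=m$. For $S\subseteq C$, an *$S$-class* is a maximal set of objects that agree on $S$. The positive region $POS(S)$ is the union of the $S$-classes on which $d$ is constant. The set $S$ is a *super-reduct* if $POS(S)=POS(C)$, and a *reduct* if no proper subset is also a super-reduct.

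If $k=0$, the empty set is the only reduct, so in length bounds we assume $k\ge1$. Adding the attributes of a reduct one by one splits a class each time, so $k<N$. Put
$$\lambda=\ln(N/k).$$

We use a RAM with words of $O(\log(mN))$ bits. Attribute values are integers of $O(\log N)$ bits. If values can only be compared, replacing them by ranks costs $O(mN\log N)$ first. The symbol $\log$ denotes the binary logarithm, rounded up when used as a parameter. A randomized algorithm may draw uniform integers from word-sized ranges.

**Theorem 1:** *For every decision table, consistent or not, the following hold.*

1. *A reduct of length at most $k\big(2\lambda+O(\ln(\lambda+2))\big)+O(\log^4N)$ can be found deterministically in $O(mN)$ time.*
2. *A reduct of length at most $k\big(2\lambda+O(\ln(\lambda+2))\big)$ can be found deterministically in $O(mN\log N)$ time.*
3. *A randomized algorithm with worst-case time $O(mN)$ always returns a reduct, and meets the length bound of part 2 with probability at least $1-1/N$.*

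*All implied constants are absolute.*

### 2.1 The Basic Ideas

Following He (2004), we call the work that remains a *task*. The task $T(S)$ is the set of unordered pairs of objects that have different decisions but agree on $S$. An attribute *separates* a pair if it takes different values on its two objects.

After linear-time preprocessing (Theorem A1), there are at most $N$ objects, any two differ on some condition attribute, and $S$ is a super-reduct exactly when $T(S)=\emptyset$. We assume this form from now on.

The greedy strategy spends about $k$ attributes to shrink the task by a factor $e$. It must go from $N^2$ pairs down to $k$ pairs, which explains its ratio.

We start from a smaller quantity. Take $L$ slightly larger than $N/k$. After at most $N/L$ attributes have been chosen, every attribute can be made almost constant on every class of size at least $2L$. The smaller classes contain at most $NL$ pairs. In a large class $X$, we give most pairs a weight of about $L/|X|$. The total weight is then at most $NL$, which is roughly $k(N/k)^2$. Reducing it to $O(k)$ should cost about $2k\lambda$ attributes.

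Two difficulties remain. First, a small total weight can still mean many pairs. We will show that $O(k)$ objects meet all the discounted pairs, and that one attribute per object separates them. Second, both objects of a pair may leave the main part of their class together, and the pair must then regain its full weight. We control this by choosing early every attribute that would cause many such events.

**Definition 1:** For $X\subseteq U$, let $dev(a,X)$ be $|X|$ minus the largest number of objects of $X$ sharing a value of $a$. Let $dev_\ell(a,S)$ be the sum of $dev(a,X)$ over the $S$-classes $X$ with $|X|\ge\ell$.

**Definition 2:** For $Y\subseteq U$, let $\varpi(Y)$ be the number of unordered pairs in $Y$ with different decisions. This is He's demarcation information measure for the decision partition of $Y$, with each pair counted once.

### 2.2 Algorithm CENTRE-SQUEEZE

The algorithm maintains a growing set $S$. A *scan* examines every attribute once. Whenever an attribute is added to $S$, all quantities are updated before the next attribute is examined.

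**Algorithm SCAN$(\ell,h)$**

Step 1. Scan the attributes, adding $a$ if $dev_\ell(a,S)\ge h$.

Step 2. For every attribute and every $S$-class, exchange two value names inside the class, if necessary, so that $0$ is a most frequent value. ■

All later partitions are obtained by refining the current one. Step 2 preserves equality inside its classes, so it changes no later partition or task. Write $supp(a)$ for the set of objects on which $a$ is nonzero.

The main subroutine begins with SCAN$(2L,L)$ and then uses the following notions.

**Definition 3:** The classes of size at least $2L$ at the end of SCAN$(2L,L)$ are the *blocks*. They stay fixed as $S$ grows. Let $D_a$ be the set of objects of $supp(a)$ that lie in blocks.

An object is *central* if it belongs to $D_a$ for some $a\in C$, but for no $a\in S$. Let $Z_X$ be the set of central objects of block $X$. Note that all objects of $Z_X$ agree on $S$.

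**Definition 4:** A pair of $T(S)$ is *light* if it lies inside some $Z_X$. Its weight is then $\omega_X$, the power of two satisfying
$$\frac{L}{2|X|}<\omega_X\le\frac{L}{|X|}.$$
All other pairs of $T(S)$ are *heavy* and have weight 1. Define:

- $W$, the total weight of $T(S)$;
- $g(a)$, the total weight of the pairs of $T(S)$ separated by $a$;
- $p(a)$, the number of light pairs with both objects in $D_a$.

**Algorithm WEIGHTED-SQUEEZE$(t)$**, for an integer $t\ge8$

Put $L=2^t$, $\varepsilon=1/t$ and $\theta_i=tL^2(1-\varepsilon)^i$. Let $I$ be the least index with $\theta_I\le1$.

Step 1. Run SCAN$(2L,L)$.

Step 2. For each level $i=1,\dots,I$:

- (a) scan the attributes, adding $a$ if $p(a)\ge\varepsilon\theta_i$;
- (b) scan the attributes, adding $a$ if $g(a)\ge\theta_i$.

Step 3. In each nonempty $Z_X$, fix a most frequent decision and mark the objects with other decisions. Scan the attributes, adding $a$ if $D_a$ contains a marked object that is still central.

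Step 4. Scan the attributes, adding $a$ if $g(a)>0$. Return $S$. ■

Step 2(b) is the known decreasing-threshold form of the greedy strategy (Cormode, Karloff & Wirth, 2010; Badanidiyuru & Vondrák, 2014), applied to our changing weights.

**Algorithm CENTRE-SQUEEZE**

Step 1. Preprocess the table by Theorem A1. If $m\le\log N$, put $S=C$ and go to Step 4.

Step 2. Put $S=\emptyset$ and run SCAN$(1,N/\log^3N)$.

Step 3. Let $t_{\max}$ be the least $t\ge8$ with $2^t\ge5t^5N$. For each $t=8,\dots,t_{\max}$, run WEIGHTED-SQUEEZE$(t)$ on a fresh copy of the state left by Step 2. Let $S$ be the smallest result.

Step 4. Return a reduct contained in $S$, found by Theorem A2. ■

### 2.3 Complexity of Algorithm CENTRE-SQUEEZE

There are $O(\log^3N)$ scans in all. The purpose of Step 2 is to make the table sparse enough to pay for them.

**Proposition 1:**

1. *After SCAN$(\ell,h)$, every attribute satisfies $dev_\ell(a,S)<h$.*
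2. *SCAN$(1,h)$ adds at most $(N\log N)/h$ attributes.*
3. *SCAN$(2L,L)$ adds at most $N/L$ attributes.*

**Proof:** (1) If $X$ is split into parts $X_j$, then $\sum_j dev(a,X_j)\le dev(a,X)$, since the most frequent value of $X$ is a candidate in each part. Also, a class of size at least $\ell$ can only come from a class of size at least $\ell$. Hence $dev_\ell(a,S)$ never increases. It is below $h$ when $a$ is rejected, and zero once $a$ is added.

(2) We use an entropy potential, in the spirit of Berman et al. (2005). The sum of $|X|\log|X|$ over the $S$-classes lies in $[0,N\log N]$. Suppose $a$ splits $X$ into parts of sizes $x_1\ge x_2\ge\cdots$. As $x_j\le|X|/2$ for $j\ge2$, the contribution of $X$ falls by
$$\sum_jx_j\log\frac{|X|}{x_j}\ge\sum_{j\ge2}x_j=dev(a,X).$$
So each addition lowers the sum by at least $h$.

(3) The sum of $\max(|X|-L,0)$ over the $S$-classes lies in $[0,N]$, and splitting a class never raises it. If $|X|\ge2L$, the contribution of $X$ falls by $\sum_j\min(x_j,L)-L$. When $x_1<L$, this equals $|X|-L\ge L$. Otherwise it equals $\sum_{j\ge2}\min(x_j,L)$. In both cases it is at least $\min(L,dev(a,X))$. So each addition lowers the sum by at least $L$. ■

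**Proposition 2:** *CENTRE-SQUEEZE runs in $O(mN)$ time.*

**Proof:** Steps 1 and 4 take $O(mN)$ time by Appendix A. We may rank the values of each column by radix sorting, so that they lie in $\{0,\dots,N\}$.

Store each attribute as the list $supp(a)$, grouped by value. Maintain four families of disjoint sets: the $S$-classes, the sets $Z_X$, and the intersections of each of these with the decision classes. Each set is a doubly linked list with its size, and each object points to its sets.

For a set $Y$ in these families, let $Y_v$ be its part on which $a=v$. One pass through $supp(a)$ with reusable counters finds the nonzero sizes $|Y_v|$, $v\ne0$, for all $Y$ meeting $supp(a)$. Subtraction gives $|Y_0|$. The number of pairs of $Y$ separated by $a$ is
$$\binom{|Y|}2-\sum_v\binom{|Y_v|}2,$$
and the number inside $supp(a)$ is $\binom{|Y|-|Y_0|}2$. Subtracting the same counts for the decision parts of $Y$ leaves the pairs with different decisions. Thus $dev_\ell(a,S)$, $p(a)$ and $g(a)$ are computed in $O(1+|supp(a)|)$ time. Adding $a$ moves only objects of $supp(a)$, and takes the same time.

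Renaming is needed in a class $X$ only if some nonzero value is more frequent than $0$. Then $|X|\le2|X\cap supp(a)|$. So renaming and regrouping also take $O(1+|supp(a)|)$ time, and do not enlarge the support.

All weights are multiples of $2^{-\lceil\log N\rceil}$. The thresholds can be rounded up to this grid in advance, in polylogarithmic time, without changing any comparison.

Step 2 therefore takes $O(mN)$ time. By Proposition 1(1), it leaves supports of total size $M_0\le mN/\log^3N$. Since $I=O(t^2)$, one run of WEIGHTED-SQUEEZE takes $O(N+t^2(m+M_0))$ time, including the copy. As $t_{\max}=O(\log N)$ and $m>\log N$, Step 3 takes
$$O\big(N\log N+(m+M_0)\log^3N\big)=O(mN).\qquad■$$

## 3. The Length of the Reduct

### 3.1 The Effect of Adding One Attribute

Besides $W$, the analysis uses
$$V=\sum_{\text{blocks }X}\sqrt{\varpi(Z_X)}.$$
The following property of $\varpi$ is a case of the reverse Cauchy–Schwarz inequality of Aczél.

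**Proposition 3:** *If $Y$ and $Z$ are disjoint, then $\sqrt{\varpi(Y\cup Z)}\ge\sqrt{\varpi(Y)}+\sqrt{\varpi(Z)}$.*

**Proof:** Let $y,z$ be the vectors of decision counts in $Y,Z$. Then $|Y|^2=\|y\|_2^2+2\varpi(Y)$, and similarly for $Z$. Cauchy–Schwarz gives
$$|Y||Z|\ge\|y\|_2\|z\|_2+2\sqrt{\varpi(Y)\varpi(Z)}\ge\langle y,z\rangle+2\sqrt{\varpi(Y)\varpi(Z)}.$$
Now use $\varpi(Y\cup Z)=\varpi(Y)+\varpi(Z)+|Y||Z|-\langle y,z\rangle$. ■

**Proposition 4:** *After Step 1 of WEIGHTED-SQUEEZE, $W\le NL$ and $p(a)<L^2$ for every $a$. From then on:*

1. *No $p(a)$ ever increases, and $p(a)=0$ for $a\in S$.*
2. *Adding $a$ turns at most $p(a)$ light pairs into heavy pairs. The new total weight is at most $W-g(a)+p(a)$.*
3. *Adding $a$ lowers $V$ by at least $\sqrt{p(a)}$.*
4. *$V^2\le2WN/L$.*

**Proof:** A class $X$ of size below $2L$ has at most $|X|L$ pairs. A block $X$ initially has at most one noncentral object, because two such objects would agree on every attribute. Its weight is therefore at most $|X|+\omega_X|X|^2/2\le|X|L$. This gives $W\le NL$. Proposition 1(1) gives $|D_a|<L$, so $p(a)<L^2$.

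(1) The sets $Z_X$ only shrink, and they are disjoint from $D_a$ for $a\in S$.

(2) A light pair with no object in $D_a$ stays light. One with exactly one object in $D_a$ is separated. The other light pairs are counted by $p(a)$, and each gains at most 1 in weight. Heavy pairs stay heavy or are separated.

(3) Each $Z_X$ loses $Z_X\cap D_a$. By Proposition 3, $V$ falls by at least
$$\sum_X\sqrt{\varpi(Z_X\cap D_a)}\ge\Big(\sum_X\varpi(Z_X\cap D_a)\Big)^{1/2}=\sqrt{p(a)}.$$

(4) By Cauchy–Schwarz,
$$V^2\le\Big(\sum_X\omega_X\varpi(Z_X)\Big)\Big(\sum_X\frac1{\omega_X}\Big)\le W\cdot\frac{2N}{L}.\qquad■$$

### 3.2 Count the Added Attributes

**Proposition 5:** *If $t\ge8$ and $2^t\ge5t^5N/k$, then WEIGHTED-SQUEEZE$(t)$ adds at most $k\ln\theta_0+O(k)$ attributes.*

**Proof:** The hypothesis says that
$$\varepsilon\le\frac18,\qquad \frac NL\le\frac{\varepsilon^5k}{5}.\tag{1}$$
Since $\theta_{I-1}>1$, we also have
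$$\varepsilon I\le\ln\theta_0+\varepsilon=2t\ln2+\ln t+\varepsilon\le2t.\tag{2}$$

*Step 1.* By Proposition 1(3) and (1), it adds at most $k$ attributes.

*Step 2.* Let $A_i$ and $B_i$ count the additions in scans (a) and (b) of level $i$. Let $W_i$ be the weight after that level, with $W_0$ the weight after Step 1. Put $u_i=W_i/\theta_i$.

By Proposition 4(1), from the end of scan (a) of level $i$ onward,
$$p(a)<\varepsilon\theta_i\quad\text{for every }a.\tag{3}$$
For $i=0$ this holds after Step 1, since $\varepsilon\theta_0=L^2$.

We prove by induction that
$$u_i\le(1+3\varepsilon)k\le2k.\tag{4}$$
Initially $W_0\le NL\le kL^2$, so $u_0\le k$. Suppose (4) holds for $i-1$. At the start of level $i$, Proposition 4(4) and (1) give
$$V^2\le\tfrac45\varepsilon^5k^2\theta_{i-1}\le\varepsilon^5k^2\theta_i.$$
Each addition in scan (a) lowers $V$ by at least $\sqrt{\varepsilon\theta_i}$. Hence
$$A_i\le\varepsilon^2k.\tag{5}$$

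By (3) and Proposition 4(2), each addition in scan (a) raises $W$ by at most $\varepsilon\theta_{i-1}$. Each addition in scan (b) lowers $W$ by at least $(1-\varepsilon)\theta_i$. Thus
$$W_i\le W_{i-1}+\varepsilon^3k\theta_{i-1}-(1-\varepsilon)\theta_iB_i.$$
Dividing by $\theta_{i-1}$ gives
$$(1-\varepsilon)^2B_i\le u_{i-1}-(1-\varepsilon)u_i+\varepsilon^3k.\tag{6}$$
In particular, $B_i\le(2+\varepsilon^3)k/(1-\varepsilon)^2\le3k$.

Now consider the pairs left at the end of scan (b). By (3), at most $B_i\varepsilon\theta_i\le3k\varepsilon\theta_i$ of them became heavy during this scan. Let $F$ be the set of the others. Their weights were constant throughout the scan.

An attribute in $S$ separates no pair of $F$. Any other attribute was rejected with $g(a)<\theta_i$, so the pairs of $F$ that it separates weigh less than $\theta_i$. The $k$ attributes of a shortest reduct together separate all of $F$. Hence $F$ weighs at most $k\theta_i$, and $W_i\le(1+3\varepsilon)k\theta_i$. This proves (4).

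By (2) and (5), $\sum_iA_i\le2k$. Summing (6), the differences $u_{i-1}-u_i$ telescope. Using (4), we obtain
$$(1-\varepsilon)^2\sum_iB_i\le k+\varepsilon I(1+4\varepsilon)k.$$
By (2), $\varepsilon I\le\ln\theta_0+\varepsilon$ and $\varepsilon\ln\theta_0\le2$. Therefore $\sum_iB_i\le k\ln\theta_0+O(k)$.

*Step 3.* At its start $W\le2k\theta_I\le2k$, so $V^2\le k^2/2$ by Proposition 4(4) and (1). Suppose $Z_X$ has $\mu_X$ marked objects. Every object of $Z_X$ differs in decision from at least $\mu_X$ others in $Z_X$, so $\varpi(Z_X)\ge\mu_X^2/2$. The number of marked objects is therefore at most $\sqrt2\,V\le k$. Each addition makes a marked object noncentral, so there are at most $k$ additions.

*Step 4.* Every marked object lies in some $D_a$. So none is central after Step 3, and no light pair remains. Moreover, (3) with $i=I$ gives $p(a)=0$ for every $a$, so Step 3 created no heavy pair. At most $2k$ pairs are left, and Step 4 adds at most $2k$ attributes. ■

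**Proof of Theorem 1, part 1:** The output is a reduct by Theorem A3, and the time bound is Proposition 2. If $m\le\log N$, the length bound is immediate.

Otherwise, Step 2 of CENTRE-SQUEEZE adds at most $\log^4N$ attributes by Proposition 1(2). Let $t$ be the least integer satisfying the hypothesis of Proposition 5. Then $t\le t_{\max}$, so this value is tried. For a large enough absolute constant $c$, the integer
$$\lceil\log(N/k)+5\log(\lambda+2)+c\rceil$$
satisfies that hypothesis, and so is at least $t$. Consequently
$$\ln\theta_0=2t\ln2+\ln t\le2\lambda+O(\ln(\lambda+2)).$$
Proposition 5 gives the length bound. ■

## 4. Further Discussions

### 4.1 Tables with a Very Short Reduct

If $k\ge\log^4N$, the additive term in part 1 is $O(k)$ and is absorbed. If $k<\log^4N$, then
$$2\ln N=2\lambda+2\ln k=2\lambda+O(\ln(\lambda+2)).$$
In this range it suffices to find a super-reduct of length $2k\ln N+O(k)$, which the ordinary greedy strategy does. We run it alongside CENTRE-SQUEEZE, apply Theorem A2, and keep the shorter reduct. It remains to implement it quickly.

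**Proof of Theorem 1, part 2:** Some attribute always separates at least a $1/k$ fraction of $T(S)$. Choosing the best attribute each time therefore empties the task within $2k\ln N+1$ rounds.

We use the smaller-half technique of Hopcroft (1971). For each attribute $a$, maintain the partitions by $S\cup\{a\}$ and by $S\cup\{a,d\}$, together with the number of pairs inside classes for each. The difference of these two numbers is $|T(S\cup\{a\})|$.

When a chosen attribute splits an $S$-class, take each part $Y$ except one largest part. Refine all $2m$ partitions by moving the objects of $Y$ into new classes. This costs $O(m|Y|)$ time. An object moves only when its $S$-class at least halves, so the total cost is $O(mN\log N)$. There are at most $\min(m,N)$ rounds, each with $O(m+N)$ other work. ■

For linear time we sample pairs, as Motwani and Xu (2008) do, and use *median elimination* (Even-Dar, Mannor & Mansour, 2006). Given $m$ distributions on $\{0,1\}$ and $0<\eta,\delta\le1/2$, that procedure takes $O(m\eta^{-2}\log(1/\delta))$ samples. With probability at least $1-\delta$, it returns a distribution whose mean is within $\eta$ of the largest. With linear-time selection, its other work is proportional to the number of samples.

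**Proof of Theorem 1, part 3:** In each round, arrange the objects by class and decision, in $O(N)$ time. A uniform pair of $T(S)$ can then be drawn in $O(\log N)$ time. To do so, choose an object in proportion to its number of partners, using prefix sums, and then choose a uniform partner. A sample for attribute $a$ records whether $a$ separates a fresh pair.

Choose the next attribute by median elimination with $\eta=\log^{-5}N$ and $\delta=N^{-2}$. Abandon the run if the task is nonempty after $\min(m,N,4\log^5N)$ rounds. The total time is $O(mN+m\log^{17}N)=O(mN)$.

With probability at least $1-1/N$, every call succeeds. If $k<\log^4N$, each round then separates at least a fraction $(1-1/\log N)/k$ of the task. In particular, it adds a new attribute and splits a class. The number of rounds needed is at most
$$\frac{2k\ln N}{1-1/\log N}+1=2k\ln N+O(k),$$
and none of the three limits is exceeded. ■

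### 4.2 A Table on Which the Greedy Strategy Fails

The bound of Theorem 1 cannot be obtained by analyzing the ordinary greedy strategy more carefully.

**Proposition 6:** *There are arbitrarily large tables with $k=\Theta(N/\log N)$ on which the greedy strategy keeps at least $N/4$ attributes, even after redundant attributes are deleted. On these tables CENTRE-SQUEEZE keeps $O(N\log\log N/\log N)$ attributes.*

**Proof:** Let $r\ge2$ and $n=4^r$. For $i=1,\dots,r$, layer $i$ consists of $n/4^i$ groups. Each group has $4^i$ objects of decision 0 and $4^i$ of decision 1. So $N=2nr$. There are three kinds of attributes.

- One attribute names the group.
- For $j=1,\dots,n$, attribute $b_j$ is 1 on the $j$-th decision-1 object of every layer, and 0 elsewhere.
- The decision-0 objects of each group are divided into couples. Each couple has an attribute with values 1 and 2 on its objects, and 0 elsewhere.

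The $b_j$ form a super-reduct. The single group of layer $r$ requires either all the $b_j$ or all of its couple attributes. Hence $n/2\le k\le n$, and Theorem 1 gives the claim for CENTRE-SQUEEZE.

The group attribute separates at least $n^2(r^2-4/3)$ pairs, and any other attribute at most $nr^2$. So the greedy strategy takes it first. Afterwards, let $i$ be the highest layer with an unchosen couple attribute. That attribute separates $2\cdot4^i$ remaining pairs, while each $b_j$ separates at most $4+\dots+4^i<2\cdot4^i$. By induction, the strategy takes all $N/4$ couple attributes and no $b_j$. None of these couple attributes can be deleted. ■

### 4.3 Limits of Improvement

Time $\Omega(mN)$ is necessary. Consider a table with all condition values 0 and with two different decisions present. Its only reduct is empty. Changing any one entry of column $a$ to 1 makes $\{a\}$ the only reduct. An algorithm that is correct with probability $2/3$ must therefore read each entry of the first table with probability at least $1/3$.

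The leading term of the length bound is optimal at every polynomial scale of $k$.

**Theorem 2:** *Fix $0<\alpha<1$ and $0<\epsilon<1$. Suppose we are given a consistent table with binary attributes and a binary decision, and an integer $\kappa$ with $N^\alpha\le\kappa\le3N^\alpha$. Unless P = NP, no polynomial-time algorithm distinguishes*
$$k\le\kappa\qquad\text{from}\qquad k>(2-\epsilon)\,\kappa\ln(N/\kappa).$$

The proof is in Appendix B. With $2+\epsilon$ in place of $2-\epsilon$, Theorem 1 distinguishes the two cases for large $N$, because $x\ln(N/x)$ increases for $x\le N/e$.

## 5. Comparison with Earlier Algorithms

The last column gives the leading term of the guaranteed ratio when $k=N^\alpha$, for fixed $0<\alpha<1$.

| Algorithm | Time | Ratio |
|---|---|---|
| Greedy with sorting (Nguyen & Nguyen, 1996) | $O(m^2N\log N)$ | $(2-\alpha)\ln N$ |
| TWI-SQUEEZE (He, 2004) | $O(mN\log N)$ | none given |
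| Its heuristic version (He, 2004) | $O(m^2N\log N)$ | $(2-\alpha)\ln N$ |
| CENTRE-SQUEEZE | $O(mN)$ | $(2-2\alpha)\ln N$ |
| Lower bounds (Section 4.3) | $\Omega(mN)$ | $(2-2\alpha)\ln N$, unless P = NP |

The ratios in the first and third rows come from the standard set cover analysis. The first three algorithms sort by comparisons. In that model CENTRE-SQUEEZE takes $O(mN\log N)$ time, the same as TWI-SQUEEZE. So in either model, a provably short reduct costs asymptotically no more than TWI-SQUEEZE spends on an arbitrary one. This answers He's question.

## 6. Conclusions

The pairs of a decision table have more structure than the elements of a general set cover problem. Using it replaces the ratio $\ln(N^2/k)$ by essentially $\ln(N^2/k^2)$, and this can be achieved in linear time.

The results are asymptotic. The lower-order terms are large and have not been optimized, and the algorithm uses $O(mN)$ words of memory. Value reduction and tolerance relations, which He (2004) also considers, are not treated here. Two questions remain: whether the term $O(\ln(\lambda+2))$ is necessary, and whether the additive term $O(\log^4N)$ can be removed in deterministic linear time.

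## Appendix A: Soundness of the Algorithm

The common refinement of two partitions of $U$ can be computed in $O(N)$ time, by radix sorting pairs of class numbers.

**Theorem A1:** *Merge each $C$-class into one object. Keep its decision if the class is consistent, and otherwise give it a new decision $\bot$. This takes $O(mN)$ time. A set $S$ is a super-reduct of the original table if and only if $T(S)=\emptyset$ in the new table.*

**Proof:** This is the standard treatment of inconsistent objects. The $C$-classes are obtained by $m$ refinements.

Always $POS(S)\subseteq POS(C)$. An object of $POS(C)$ lies in $POS(S)$ exactly when its $S$-class contains neither an inconsistent $C$-class nor a consistent one with another decision. Equivalently, its merged object belongs to no pair of $T(S)$. Every pair with different new decisions has at least one member coming from $POS(C)$. The claim follows. ■

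The next procedure is the second scan of TWI-SQUEEZE (He, 2004), implemented with radix sorting.

**Theorem A2:** *A reduct contained in a given super-reduct $\{a_1,\dots,a_r\}$ can be found in $O((r+1)N)$ time.*

**Proof:** Compute the partition for every suffix $\{a_{i+1},\dots,a_r\}$, from right to left. Start with $K=\emptyset$ and maintain its partition. For $i=1,\dots,r$, add $a_i$ to $K$ exactly when $T(K\cup\{a_{i+1},\dots,a_r\})\ne\emptyset$. Each test needs one refinement and $O(N)$ time.

After step $i$, the set $K\cup\{a_{i+1},\dots,a_r\}$ is a super-reduct, so the final $K$ is one. If $a_i$ was kept, the final $K\setminus\{a_i\}$ is contained in the set that failed test $i$. Hence $K$ is irreducible. ■

**Theorem A3:** *CENTRE-SQUEEZE returns a reduct.*

**Proof:** Suppose a pair survived WEIGHTED-SQUEEZE$(t)$, for any $t$. Some attribute $a$ separates it. Then $g(a)>0$ when $a$ was examined in Step 4 of that subroutine, so $a$ was added, a contradiction. Every run thus returns a super-reduct, and Theorem A2 applies. ■

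## Appendix B: Proof of Theorem 2

We adapt the set cover reduction of Feige (1998), in the form given by Moshkovitz (2015). The additional step divides the labels between the two decisions in every cell of the table. This doubles the gap.

A *projection game* consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma=\{1,\dots,q\}$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(x_e,y_e)$. A labelling satisfies $e$ if $\pi_e$ maps the label of $x_e$ to the label of $y_e$. The *value* is the largest fraction of edges that can be satisfied.

**Theorem B1** (Dinur & Steurer, 2014, Corollary 1.4): *For projection games with $|E|,q\le n$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-3}$.*

Their statement allows any constant exponent. If edges carry probabilities $w_e$, replace $e$ by $\lfloor2w_e|E|\rfloor$ parallel edges. This preserves value 1 and at most doubles both the value and the number of edges, so the unweighted form follows.

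Fix an integer $\Delta\ge\max(2,1/\alpha)$, and put $\ell=\lceil\Delta^3\ln n\rceil$ and $[\Delta]=\{1,\dots,\Delta\}$. Below, $n$ is large in terms of $\Delta$, $\alpha$ and $\epsilon$. A map $h$ *avoids* a partial map $\psi$ if $h(b)\ne\psi(b)$ throughout the domain of $\psi$. The following construction is that of Naor, Schulman and Srinivasan (1995).

**Theorem B2:** *In time polynomial in $n$, one can construct a family $H$ of maps $\Sigma\to[\Delta]$ with*
$$\ln|H|\le\frac{\ell}{\Delta-1}+o(\ln n),$$
*such that every partial map from $\Sigma$ to $[\Delta]$ with domain of size at most $\ell$ is avoided by some member of $H$.*

**Proof:** Let $B\subseteq\Sigma$ have size at most $\ell$. The product of the differences of its elements has at most $\ell^2\log n$ prime factors. So for a bound $Q=(\log n)^{O(1)}$, reduction modulo some prime at most $Q$ is injective on $B$.

Put $s=\lceil\sqrt\ell\,\rceil$. There are at most $(Q\Delta+1)^s=n^{o(1)}$ partial maps from $\{0,\dots,Q-1\}$ to $[\Delta]$ with domain of size at most $s$. A random map avoids each with probability at least $(1-1/\Delta)^s$. By conditional expectations, we can repeatedly find a map avoiding at least this fraction of those not yet avoided. This gives a family $G$ of size at most $(1-1/\Delta)^{-s}(\log n)^{O(1)}$ in which each of them is avoided.

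A member of $H$ is specified by a prime at most $Q$, a division of $\{0,\dots,Q-1\}$ into $s$ possibly empty intervals, and a member of $G$ for each interval. It reduces its argument modulo the prime and applies the map of the resulting interval. For any $B$, some prime is injective on $B$, and some division puts at most $s$ of its residues in each interval. This proves avoidance. Finally,
$$|H|\le Q(Q+1)^s|G|^s\le(1-1/\Delta)^{-\ell}\,n^{o(1)}.\qquad■$$

By repeating members, we may assume $|H|\ge n^{1/\alpha}$. The bound on $\ln|H|$ still holds.

**The basic table.** A *star* is a sequence $(f_1,e_1,\dots,f_\Delta,e_\Delta)$ of edges such that $x_{f_i}=x_{e_i}$ for every $i$, and $y_{e_1}=\dots=y_{e_\Delta}$. For every star and every $z\in\{0,\dots,q\}$, create a *cell* with objects $(h,j)\in H\times\{0,1\}$. The decision of $(h,j)$ is $j$. In this cell, a label $b$ has *side* 0 if $b\le z$, and side 1 otherwise.

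The attributes are the pairs $(f,\sigma)\in E\times\Sigma$. Attribute $(f,\sigma)$ is 1 on object $(h,j)$ of a cell if there is an index $i$ such that

- $f_i=f$,
- $b=\pi_{e_i}(\sigma)$ is defined and has side $j$, and
- $h(b)=i$.

Otherwise it is 0. An attribute set *solves* a cell if it separates all pairs of that cell with different decisions. Put $\tau=2\ell/(\Delta+1)$.

**Theorem B3:** *If the game has value 1, some $|E|$ attributes solve every cell. If it has value at most $(\log n)^{-3}$, no set of at most $\tau|E|$ attributes does.*

**Proof:** Given a satisfying labelling, take for each edge $f$ the attribute $(f,\text{label of }x_f)$. In any cell, all these labels project along the $e_i$ to the label $b$ of the common right endpoint. An object $(h,j)$ on the side of $b$ has value 1 under the chosen attribute of $f_{h(b)}$. Objects on the other side have value 0 under all chosen attributes. So the cell is solved.

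Now suppose the value is small and $|S|\le\tau|E|$. Let $S_f=\{\sigma:(f,\sigma)\in S\}$. Choose a random star as follows. Pick a right vertex in proportion to its degree, and pick $e_1,\dots,e_\Delta$ independently and uniformly among its edges. Then pick each $f_i$ uniformly among the edges at $x_{e_i}$. Each $f_i$ is uniform in $E$, so Markov's inequality gives
$$\Pr\Big[\sum_i|S_{f_i}|\le2\ell\Big]\ge1-\frac{\Delta\tau}{2\ell}=\frac1{\Delta+1}.\tag{7}$$

Fix $i\ne i'$. Let $\rho$ be the probability that both $S_{f_i}$ and $S_{f_{i'}}$ have size at most $2\ell$, and that $\pi_{e_i}(S_{f_i})$ meets $\pi_{e_{i'}}(S_{f_{i'}})$. To bound $\rho$, label the vertices independently as follows.

- A left vertex picks a random incident edge $f$ and a random label in $S_f$.
- A right vertex picks a random incident edge $e'$, a random edge $f'$ at $x_{e'}$, and a random $\sigma'\in S_{f'}$. It takes the label $\pi_{e'}(\sigma')$.

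Undefined choices are replaced by arbitrary labels. The expected fraction of satisfied edges is at least $\rho/(2\ell)^2$. Hence $\rho\le4\ell^2(\log n)^{-3}=o(1)$.

By (7) and a union bound over $i,i'$, some star has pairwise disjoint sets $\pi_{e_i}(S_{f_i})$ whose union $B$ has size at most $2\ell$. For $b\in B$, let $\psi(b)$ be the unique $i$ with $b\in\pi_{e_i}(S_{f_i})$. Choose $z$ so that each side contains at most $\ell$ labels of $B$. For $j=0,1$, choose $h_j\in H$ avoiding the restriction of $\psi$ to side $j$.

In the cell of this star and this $z$, both $(h_0,0)$ and $(h_1,1)$ have value 0 under every attribute of $S$. So the cell is not solved. ■

**Proof of Theorem 2:** The number $N_0$ of objects in the basic table satisfies $n^{1/\alpha}\le N_0\le2|H|(n+1)n^{2\Delta}$. Hence
$$\ln N_0\le\ell\Big(\frac1{\Delta-1}+\frac{2\Delta+2}{\Delta^3}\Big).$$
Choose the constant $\Delta$ so large that this implies $\tau\ge(2-\epsilon/2)\ln N_0$.

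Let $r_0=(N_0^\alpha/|E|)^{1/(1-\alpha)}\ge1$ and $r=\lceil r_0\rceil$. Take $r$ copies of the basic table. Each copy has its own attributes, which are 0 on the other copies. There are $N=rN_0$ objects. Add $\lceil\log N\rceil$ binary attributes that give each cell a distinct number, and put
$$\kappa=r|E|+\lceil\log N\rceil.$$
The construction takes polynomial time. Since $r|E|/N^\alpha=(r/r_0)^{1-\alpha}\in[1,2]$, we have $N^\alpha\le\kappa\le3N^\alpha$ and $r|E|=(1-o(1))\kappa$. Also $N/\kappa\le N_0$.

If the game has value 1, Theorem B3 shows that the table is consistent and $k\le\kappa$. So if the table is inconsistent, which is easily checked, the game has small value.

If the game has small value and the table is consistent, every super-reduct solves every cell. On a cell, the numbering attributes and the attributes of other copies are constant. By Theorem B3, each copy must contribute more than $\tau|E|$ attributes. Therefore
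$$k>\tau r|E|\ge(2-\epsilon)\,\kappa\ln(N/\kappa).$$
An algorithm distinguishing the two cases of Theorem 2 would thus solve the problem of Theorem B1. ■
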